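# The number of subtour elimination constraints for random Euclidean TSP instances with bounded densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The traveling salesman problem (TSP) can be solved by a sequence of integer programs in which a subtour elimination constraint is added only after an integer optimum has violated it. Pferschy and Staněk asked how many constraints are required on random Euclidean instances, and suggested a route to a polynomial bound. We study $n$ independent points in the unit square with a density bounded above and below by positive constants. For one fixed density of this kind, at least $\exp(c\sqrt n/\log^2 n)$ constraints are required with high probability, however they are selected. For every density of this kind, the method stops after at most $\exp(n^{1/2+o(1)})$ iterations with high probability. Hence $1/2$ is the exact worst exponent over this class. The hard density is not uniform, and for the uniform density only the upper bound is proved.

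## 1 Introduction

Let $V$ be a set of $n$ points in the plane, let $E$ be the set of all pairs, and let $d_e$ be the Euclidean length of $e\in E$. Following Dantzig, Fulkerson and Johnson [3], a shortest tour is an optimal solution of this integer linear program (ILP):

$$\text{minimize}\quad \sum_{e\in E}d_ex_e\tag{1}$$

$$\text{s.t.}\quad\sum_{e\ni v}x_e=2\qquad\forall\, v\in V,\tag{2}$$

$$\sum_{e\subseteq S}x_e\le |S|-1\qquad\forall\,\emptyset\ne S\subsetneq V,\tag{3}$$

$$x_e\in\{0,1\}\qquad\forall\, e\in E.\tag{4}$$

A solution of (2) and (4) is a *2-matching*, a family of disjoint cycles (*subtours*) covering $V$. It violates the *subtour elimination constraint* (3) for $S$ exactly if $S$ is a union of its subtours.

Pferschy and Staněk [9] solve instances with hundreds of vertices by keeping (4) and using only a few hundred constraints (3). They leave open the expected size, for uniform random points, of a smallest family $\mathcal S^*$ of such constraints which suffices. They outline a possible proof that it is polynomial, and suggest that their algorithm may need about $\sqrt n$ iterations.

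We consider the class $\mathcal D_\kappa$ of probability densities $f$ on $[0,1]^2$ with $1/\kappa\le f\le\kappa$. The instance consists of $n$ independent points with density $f$, and distances are exact.

- **Lower bound (Theorem 11).** There are $\kappa$ and a two-valued $f\in\mathcal D_\kappa$, not depending on $n$, such that $|\mathcal S^*|\ge\exp(c\sqrt n/\log^2n)$ with probability at least $1-n^{-2}$ for large $n$. For this $\kappa$, the densities with polynomially bounded $\mathbb E|\mathcal S^*|$ form a meagre subset of $\mathcal D_\kappa$ in the $L^1$ metric (Corollary 12).
- **Upper bound (Theorem 19).** For all $\kappa\ge1$, $f\in\mathcal D_\kappa$ and $\varepsilon>0$, both $|\mathcal S^*|$ and the number of iterations are at most $\exp(n^{1/2+\varepsilon})$ with probability tending to one.

Thus the polynomial bound fails as soon as the density may vary by a sufficiently large constant factor. Whether it holds for the uniform density itself is not decided here.

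Section 2 recalls the algorithm and earlier work. Section 3 contains the lower bound and Section 4 the upper bound. These two sections can be read independently.

## 2 General solution approach

**Algorithm 1** ([9]).

1. Start with the model (1), (2), (4).
2. Compute an optimal solution. Stop if it is a tour.
3. Add the constraint (3) for each of its subtours and return to step 2.

The solutions computed in step 2 are called *iterates*. We denote by $\mathcal S^*$ a smallest family of constraints (3) for which the optimal value of the ILP equals the optimal tour length. An iteration adds at most $n/3$ constraints, so there are at least $3|\mathcal S^*|/n$ iterations. A lower bound on $|\mathcal S^*|$ applies equally to the clustering strategies of [9].

Vercesi and Buchanan [10] show that the ILP is polynomially solvable for a constant number of constraints (3), and study the computation of smallest sufficient families. Frieze and Pegden [5] separate the asymptotic length of optimal tours from that of 2-matchings without short subtours, and deduce lower bounds for branch and bound. Their obstructions have bounded size, so they give no superpolynomial bound on $|\mathcal S^*|$. For independent uniform arc costs, D'Ambrosio [2] gives an exact algorithm with polynomial expected time.

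Several of our tools are classical. Forcing a tour along densely placed points goes back to hardness proofs such as [8]. Defects are controlled by a Peierls argument and planar duality (see [6]). Bounded densities are a standard model in the smoothed analysis of the TSP [4], and Lemma 15 is in the spirit of the isolation estimates of [1].

We write $d(\cdot)$ for total length and $|pq|$ for distance. Almost surely, the points are in general position and distinct 2-matchings have distinct lengths. We assume this throughout.

## 3 Instances with many required subtours

A 2-matching with exactly two subtours is excluded only by the constraints of these two subtours. We will find one which is shorter than the optimal tour and whose subtours have a long common border. Many vertices on this border can change sides at almost no cost, and every combination of such changes requires its own constraint.

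### 3.1 Setup of the construction

We use absolute constants $1\gg w\gg h\gg\theta$ and $\lambda>\delta>0$, fixed in Lemma 5. Put $\eta=1/200$ and $J=10^6$.

A *cell* is a unit square centred at a point of $\mathbb Z^2$. Its *cross* consists of the horizontal and the vertical unit segment through its centre. Cells are *adjacent* if they share a side, and they *touch* if they share a point. *Connected* sets and *paths* of cells refer to adjacency. *Weakly connected* sets and *weak paths* refer to touching. Distances between cells are taken in the maximum norm.

Colour the unit squares with integer corners like a chessboard, and move the sides of every black square inwards by $w$. The resulting boundaries are called *rings*. Up to translation and reflection, the rings meet a cell in two *arcs*: the polygonal path $\gamma_1$ through $(\frac12,w),(w,w),(w,\frac12)$, and $\gamma_2=-\gamma_1$. Each side of the cell contains one end of an arc, its *gate*.

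There are two types of cells:

- The *skeleton* of an *open* cell is $\gamma_1\cup\gamma_2$.
- The skeleton of a *joined* cell also contains the segment from $(-w,-w)$ to $(w,w)$.

The *widened skeleton* of an open cell is obtained by replacing the corner $(w,w)$ of $\gamma_1$ with the two corners $(19w,w),(w,19w)$, and symmetrically for $\gamma_2$.

Let $\ell$ and $M\equiv3\pmod 4$ be large integers and let $L=JM\ell$. A *board* is a square of $L\times L$ cells, and its outermost cells form its *rim*. It is divided into $J\times J$ *sectors*. Each sector is divided into $M\times M$ *blocks* of $\ell\times\ell$ cells. In every sector we distinguish two interlocking combs:

- $A$ consists of the blocks in column $2$ and rows $2,\dots,M-1$, and those in rows $\equiv2\pmod4$ and columns $2,\dots,M-2$.
- $B$ consists of the blocks in column $M$, and those in rows $\equiv0\pmod 4$ and columns $4,\dots,M$.

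The cells of $A$ and $B$ are joined, and all others are open. The open cells of a sector are exactly the cells at distance $1,\dots,\ell$ from its comb $A$.

Until Theorem 11, $V$ is a finite Poisson process with an absolutely continuous intensity. In every cell of the board the intensity is $t\lambda$ within distance $\theta$ of the skeleton and $t\delta$ elsewhere, where $t\in[1,4]$. Outside the board it is arbitrary.

### 3.2 Single cells

**Definition 1.** A set $P$ of points in a cell *follows* a skeleton $\Gamma$ if

- every point of $P$ is within $\theta$ of $\Gamma$, and every point of $\Gamma$ is within $h$ of $P$;
- $|P|\le\theta^{-1/3}$;
- the points of $P$ have distance at least $\theta^{1/3}$ from each other and from the boundary of the cell.

The four points closest to the four sides are the *terminals*. *Pairing 0* matches the two terminals of each arc, and *pairing 1* is the other non-crossing pairing. Let $c_j$ be the least length of two vertex-disjoint paths which realize pairing $j$ and whose vertices are exactly those of the cell. Put $X=c_1-c_0$.

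**Definition 2.** A cell is *ordinary* if its vertices follow its skeleton.

Suppose instead that the vertices of an open cell consist of a set following the widened skeleton and one *middle vertex* $v$ within $w$ of the centre. Let $c_0^i$ be the least length for pairing 0 when $v$ must lie on the path between the terminals of arc $i$. The cell is *tied* if $|c_0^1-c_0^2|\le1/M$.

Ordinary and tied cells are *clean*. The *penalty* of a clean cell is $D(q)=0$. For any other cell of the board, $D(q)$ is $3$ plus twice the sum of the distances of its vertices from its skeleton. For a set $U$ of cells put $D(U)=\sum_{q\in U}D(q)$.

**Lemma 3.** *Let $\Gamma$ be a fixed finite union of segments in a cell $q$, none along its boundary. Let $\Pi$ consist of one or two polygonal paths, and let every point of $\Gamma$ be within $\zeta$ of $\Pi$. Then the part of $\Pi$ which lies in $q$ and within $\sqrt\zeta$ of $\Gamma$ has length at least $d(\Gamma)-O(\sqrt\zeta)$. The constant depends only on $\Gamma$.*

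*Proof.* Place $d(\Gamma)/(2\sqrt\zeta)-O(1)$ disjoint open discs of radius $\sqrt\zeta$ in $q$, with centres on $\Gamma$. At most four contain an end of a path. Each other disc contains a piece of $\Pi$ of length at least $2(\sqrt\zeta-\zeta)$. ∎

**Lemma 4.** *An ordinary open cell has $5w\le X\le6w$, and a tied cell has $X>6w$.*

*Proof.* Let $\Gamma$ be the skeleton which the vertices follow, and let $s$ be the distance between its arcs. Thus $s=2\sqrt2w$ in the ordinary case and $s=20\sqrt2w$ in the widened case.

By Lemma 3, any two covering paths have length at least $d(\Gamma)-O(\sqrt h)$ within $\sqrt h$ of $\Gamma$. In pairing 1, both paths also travel from one arc to the other. Hence
$$c_1\ge d(\Gamma)+2s-O(\sqrt h).$$
Visiting the vertices in their order along the arcs costs at most $d(\Gamma)+2\theta^{2/3}$. In an ordinary cell we can also reconnect these two paths at the corners. This gives $X=2s+O(\sqrt h)$.

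With a middle vertex $v$, the path containing $v$ must travel from its arc to $v$ and back. The same estimates give
$$c_0^i=d(\Gamma)+2\operatorname{dist}(v,\text{arc }i)+O(\sqrt h).\tag{5}$$
Therefore $X\ge s-O(\sqrt h)$ in a tied cell. Both claims follow for $h$ sufficiently small in terms of $w$. ∎

Let $\mathcal A$ be the event that $D(U)<\eta|U|/40$ for every weakly connected set $U$ of at least $\ell$ cells of the board.

**Lemma 5.** *The constants can be chosen so that, for some $p>0$, all $t\in[1,4]$ and all large $M$,*

*(a) $\mathcal A$ fails with probability at most $2L^2e^{-10\ell}$;*

*(b) every open cell is tied with probability at least $p/M$.*

*Proof.* First choose $w$ so small that the terms $O(\sqrt w)$ in Section 3.3, whose constants are absolute, are below $\eta/90$. Then choose $h$ small.

(a) Define $K$ by $e^{K\eta/40}=128e^{10}$. Choose the product $\lambda\theta$ large. Then, keeping it fixed, choose $\theta$ and $\delta$ small. This makes the probability that a cell is not ordinary as small as we wish. Indeed, a large $\lambda\theta$ makes the vertices $h$-dense along the skeleton. The expected number of vertices which are too close to each other or to the boundary then tends to zero with $\theta$ and $\delta$.

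If a cell has $N_1$ vertices within $\theta$ of the skeleton and $N_2$ others, then $D(q)\le3+2\theta N_1+2N_2$. Hence $\mathbb Ee^{2KD(q)}\le2e^{6K}$ for small $\theta,\delta$. Since $D$ vanishes on ordinary cells, the Cauchy–Schwarz inequality allows us to ensure $\mathbb Ee^{KD(q)}\le2$.

There are at most $L^264^k$ weakly connected sets of $k$ cells. By independence, each has penalty at least $\eta k/40$ with probability at most $2^ke^{-K\eta k/40}$. Sum over $k\ge\ell$.

(b) Since $\delta>0$, the vertices of an open cell follow the widened skeleton with probability bounded away from zero. Fix such vertices and add a middle vertex $v$. The function $c_0^1-c_0^2$ is 4-Lipschitz in $v$. Consider a line parallel to $(1,1)$ at distance at most $w/2$ from the centre. By (5), the function vanishes on this line within $w/4$ of the point closest to the centre. So the positions of $v$ which give a tied cell have area at least $w/(2M)$. The intensity there is at least $\delta$, which proves (b). ∎

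### 3.3 Structure of the optimal tour

Let $T$ be the optimal tour, viewed as a closed curve.

**Lemma 6.** *Let $U$ be a rectangle or a union of cells. Let $N$ be a connected multigraph with straight edges whose vertices include $V\cap U$. Suppose that its vertices of odd degree are exactly the points where $T$ crosses $\partial U$. Then $d(T\cap U)\le d(N)$.*

*Proof.* We may assume that $T$ meets $U$. Replacing $T\cap U$ by $N$ gives a connected Eulerian multigraph containing $V$. It can be shortcut to a tour. ∎

A cell of the board is *faulty* if it is not clean, lies on the rim, or has $d(T\cap q)>2+\eta$. It is *bad* if it equals or touches a faulty cell. For adjacent clean cells, the *natural edge* joins their terminals at the common side. A cell is *tight* if $T$ crosses its boundary exactly in its four natural edges.

**Lemma 7.** *A cell of the board which is not bad is tight.*

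*Proof.* In a clean cell $q$, every point of the cross is within $20w$ of a vertex. Apply Lemma 3 to $T$ with any one edge $e$ deleted. This gives
$$d(T\cap q)\ge2-O(\sqrt w)+d(e\cap q).\tag{6}$$
So every edge has length at most $2\eta$ inside a cell which is not faulty.

Let $q$ be not bad. By symmetry it suffices to consider its side $x=\frac12$, with gate $(\frac12,w)$. Put $R=[0.4,0.6]\times[w-\theta,w+\theta]$. Every edge meeting this side or $R$ is shorter than $1/10$. Otherwise a piece of it of length $1/10$ would lie in at most three cells, none of them faulty. All vertices within $1/10$ of the side or of $R$ lie in the strip $|y-w|\le\theta$. Hence these edges lie in the strip, and the number of crossings of a generic vertical section of $R$ has constant parity.

Suppose the parity is even. Two sections without crossings cannot have a vertex between them, since $T$ is connected. So $d(T\cap R\cap q)\ge2(0.1-2h)$. Lemma 3, applied to the part of the cross with $x\le0.39$, gives a further length $1.89-O(\sqrt w)$. Then $q$ is faulty, a contradiction.

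So the parity is odd. Take the horizontal axis of $R$ and join every vertex in $R$ to it by a doubled shortest segment. Add the two short sides of $R$, using each piece once or twice as parity requires. Lemma 6 gives $d(T\cap R)\le0.2+O(\theta^{2/3})$.

Consecutive vertices in $R$ have horizontal distance at least $\theta^{1/3}/2$. Therefore every gap between them is crossed exactly once. As all degrees are two, the edge crossing $x=\frac12$ is the natural edge. ∎

Call a connected set $U$ of cells of the board *heavy* if $D(U)\ge\eta|U|/20$. Let $W$ be the union of all heavy sets. It depends only on the penalties. It contains every cell of the board which is not clean or is adjacent to such a cell.

**Lemma 8.** *On the event $\mathcal A$:*

*(a) no weak path in $W$ joins two cells at distance at least $\ell-1$;*

*(b) there is a sector without rim cells in which every cell outside $W$ is tight.*

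*Proof.* (a) Otherwise take a shortest chain of heavy sets joining the two cells, in which consecutive sets intersect or touch. Each cell lies in at most two of them. Their union $U$ is weakly connected, has at least $\ell$ cells, and satisfies $D(U)\ge\eta|U|/40$. This contradicts $\mathcal A$.

(b) For each cell $q$ we build a connected multigraph $N_q$. It consists of the two arcs (widened if $q$ is tied), a doubled segment between them along the diagonal, and a doubled shortest segment from every vertex to these. Its vertices of odd degree are the four gates, and $d(N_q)\le2+O(w)+D(q)$.

Let $U$ be a connected component of the bad cells, other than the component $U_0$ containing the rim. By Lemma 7, every side on $\partial U$ is crossed once, within $\theta$ of its gate. Join these crossing points to the gates and add all $N_q$ with $q\in U$. Lemma 6 gives
$$d(T\cap U)\le(2+O(w))|U|+D(U).$$
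At least $|U|/9$ cells of $U$ are faulty. Using (6), and $D(q)\ge3$ for cells which are not clean, we obtain
$$d(T\cap U)\ge(2-O(\sqrt w))|U|+\eta|U|/9-D(U).$$
Thus $2D(U)\ge\eta|U|/10$, so $U\subseteq W$.

For $U_0$ we also add the perimeter of the board, using each piece once or twice. This corrects all remaining parities, because the number of vertices of wrong parity is even. It costs at most $8L$. The rim has at most $4L$ cells, so the same calculation gives
$$2D(U_0)\ge\eta|U_0|/10-9L.$$
On $\mathcal A$ it follows that $|U_0|\le36000L$.

A walk of at most $2|U_0|$ cells covers $U_0$, and any $L/J$ consecutive cells of the walk meet at most four sectors. So $U_0$ meets at most $4+288000J<J^2$ sectors. Any remaining sector has the required property by Lemma 7. ∎

### 3.4 Two subtours with a long border

Fix a sector as in Lemma 8(b), and let $G$ be the set of its open cells outside $W$. An optimal tour does not cross itself. So in every cell of $G$ it uses optimal paths for pairing 0 or pairing 1. In the second case the cell is *switched*. *Resetting* it means replacing its paths with optimal paths for pairing 0. By Lemma 4 this saves at least $5w$.

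**Lemma 9.** *On $\mathcal A$ there is a switched cell $q_0\in G$ whose resetting gives a 2-matching $F$ with exactly two subtours and $d(F)\le d(T)-5w$. Moreover, at least $M^2/4$ other cells of $G$ have pairing 0 and contain one path of each subtour.*

We call these cells *border cells*.

*Proof.* We use the following form of planar duality. A rectangle of cells has either a left-right path outside $W$ or a top-bottom weak path in $W$, and likewise with the directions exchanged. By Lemma 8(a), every rectangle of blocks is therefore crossed in both directions by paths outside $W$. Choose a vertex $a$ in a cell on such a crossing of a block of $A$. Choose $b$ in the same way for $B$.

*Resetting all switched cells separates $a$ from $b$.* After this operation, a subtour passing through consecutive cells of $G$ stays on one ring. The cells just before and after such a passage meet this ring, so they are equal or touch. A subtour through $a$ and $b$ would thus give a weak path outside $G$ from $A$ to $B$. A part of this path runs through open cells, from distance $1$ to distance $\ell$ from $A$. That part lies in $W$, contrary to Lemma 8(a).

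*One cell suffices.* Draw $T$ as a circle, and join the two paths of every switched cell by a chord. Resetting one cell shortens $T$, so it splits $T$ into two subtours along the chord. If two chords crossed, resetting both would give a shorter tour. Hence no chords cross, and the subtours obtained by resetting all cells correspond to the regions between the chords. Since $a$ and $b$ belong to different regions, a single chord separates them. Let $q_0$ be its cell.

*The border is long.* Vertices on different subtours of $F$ have distance greater than $2w$. Otherwise doubling the edge between them and shortcutting would give a tour shorter than $T$. So the vertices along one arc of a clean cell lie on one subtour. The same holds for all vertices of a clean joined cell, and hence along any path of such cells.

Horizontal and vertical crossings of a block intersect, and a crossing of two adjacent blocks contains a crossing of each. Therefore all crossings of blocks of $A$ belong to the subtour of $a$, and all crossings of blocks of $B$ belong to that of $b$.

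There are $(M-3)(M-5)/2$ open blocks lying vertically between a block of $A$ and a block of $B$. A vertical crossing of these three blocks must contain a cell whose arcs belong to different subtours. This cell lies in the middle block, belongs to $G$, and has pairing 0 in $F$. For large $M$ this gives at least $M^2/4$ cells other than $q_0$. ∎

The border depends on the whole instance, so we must show that it cannot avoid the tied cells.

**Lemma 10.** *The probability that $\mathcal A$ holds and fewer than $pM/8$ border cells are tied is at most $L^2e^{-pM/32}$.*

*Proof.* Fix a candidate cell $q_0$ in a sector without rim cells. Condition on all penalties, which determine $W$ and the set $G$ of this sector. We may assume $q_0\in G$. Condition also on all vertices outside the cells of $G$. The contents of the cells of $G$ are now independent and conditioned only on being clean. Each is tied with probability at least $p/M$.

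A *plan* consists of edges between vertices outside the cells of $G$ and of a pairing 0 or 1 for every cell of $G$. We require that, together with the natural edges of these cells, they form a tour. The set of plans does not depend on the remaining randomness.

The *cost* of a plan is the length of its edges plus the sum of $X$ over its cells with pairing 1. Up to a term common to all plans, this is the length of the best corresponding tour. Let $\Sigma^*$ be the cheapest plan, with ties broken in a fixed order. If all cells of $G$ are tight, then $\Sigma^*$ is the plan of $T$. The border cells are determined by $\Sigma^*$ and $q_0$.

Condition on $\Sigma^*=\Sigma$, and let $q$ have pairing 0 in $\Sigma$. Condition further on the contents of all other cells. Increasing the value $X$ of $q$ preserves $\Sigma^*=\Sigma$. By Lemma 4, either no ordinary content of $q$ is compatible with $\Sigma^*=\Sigma$, or every tied content is. In both cases $q$ is tied with conditional probability at least $p/M$.

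So if $\Sigma$ has at least $M^2/4$ border cells, the number of tied ones dominates a binomial variable of mean at least $pM/4$. Apply Chernoff's bound and sum over $q_0$. ∎

### 3.5 The lower bound

**Theorem 11.** *There is an absolute constant $\kappa>1$ such that every axis-parallel square $Q\subseteq[0,1]^2$ contains a measurable set $H$ with the following property. Let $f$ be a probability density on $[0,1]^2$ which, for some $a>0$, equals $a$ on $Q\setminus H$ and $a/\kappa$ on $H$. Then there is $c>0$ such that, for all large $n$, an instance of $n$ independent points with density $f$ satisfies*
$$\mathbb P\left[\,|\mathcal S^*|\ge\exp\!\big(c\sqrt n/\log^2n\big)\right]\ge1-n^{-2}.$$
*In particular, this holds for the density in $\mathcal D_\kappa$ proportional to $1/\kappa$ on $H$ and to $1$ elsewhere.*

*Proof.* Put $\kappa=\lambda/\delta$. For $i\ge i_0$ take a board with $\ell=i$ and with the largest admissible $M\le2^i/(Ji^2)$, and scale it by $2^{-i}$. Its side is at most $1/i$. The boards with $2^j\le i<2^{j+1}$ have total width at most $1$ and height at most $2^{-j}$. So for large $i_0$ all boards can be placed disjointly in $Q$, in rows. Let $H$ be the union of their parts of low intensity.

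Consider a Poisson process with intensity $nf$, and choose $i$ with $an4^{-i}\in[\lambda,4\lambda)$. After rescaling, board $i$ is as in Section 3.1, with $M$ of order $\sqrt n/\log^2n$. By Lemmas 5, 9 and 10, with probability $1-O(n^{-6})$ the 2-matching $F$ has at least
$$k=\lfloor\min(p/8,4w)\,M\rfloor$$
tied border cells.

In each of $k$ such cells, assign the middle vertex to either path, at an extra cost of at most $1/M$. This gives $2^k$ 2-matchings of length at most $d(T)-5w+k/M<d(T)$. Each has two subtours, and their vertex bipartitions are distinct. Hence $|\mathcal S^*|\ge2^k$.

Finally, condition on the process having exactly $n$ points. This multiplies the failure probability by $O(\sqrt n)$. ∎

**Corollary 12.** *For this $\kappa$, the densities for which $\mathbb E|\mathcal S^*|$ is polynomially bounded form a meagre subset of the complete metric space $(\mathcal D_\kappa,L^1)$.*

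*Proof.* For fixed $n$ the expectation is continuous in $f$, since $|\mathcal S^*|\le2^n$. So for each $j$, the set of densities with $\mathbb E|\mathcal S^*|\le n^j$ for all $n\ge3$ is closed. It has empty interior, because the densities of Theorem 11 are dense in $\mathcal D_\kappa$. To see this, mix a given density with a small multiple of the uniform one, redefine it on a small square $Q$ with $a=1$, and renormalize outside $Q$. ∎

## 4 Number of iterations

Let $f\in\mathcal D_\kappa$ for any $\kappa\ge1$, and scale the square to $Q=[0,\sqrt n]^2$. Fix $\varepsilon>0$ and put $\alpha=n^{-\varepsilon}$ and $m=\lceil3+4/\varepsilon\rceil$. Constants may depend on $\kappa$ and $\varepsilon$, and $n$ is large.

We compare iterates through the gradients of their lengths. Few iterates can have pairwise distant gradients, and iterates with close gradients have similar subtours.

### 4.1 Properties of iterates

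An *isolated triple* consists of three vertices within $1/100$ of the respective corners of an equilateral triangle of side $1$, with no other vertex within distance $10$ of them.

**Lemma 13.** *There is $r_0=O(\sqrt{\log n})$ such that, with probability tending to one,*

*(a) every point of $Q$ is within $r_0$ of a vertex of an isolated triple;*

*(b) every convex set of area at most $\sqrt\alpha$ contains fewer than $m$ vertices.*

*Proof.* (a) For a Poisson sample, disjoint squares of side $30$ independently contain such a triple near their centre, and nothing else, with probability bounded below. For a large constant in $r_0$, a union bound gives failure probability $O(n^{-2})$. Now condition on the number of points.

(b) Given $m$ such vertices, take two at maximal distance. The others lie in a rectangle of area $4\sqrt\alpha$ determined by these two. This has probability at most $n^2(4\kappa\sqrt\alpha)^{m-2}=o(1)$. ∎

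Properties (a) and (b) are assumed in Lemmas 14 and 16–18.

**Lemma 14.** *Orient the subtours of an iterate arbitrarily. Any two distinct directed edges $a\to a'$ and $b\to b'$ satisfy*
$$|aa'|+|bb'|\le|ab|+|a'b'|.\tag{7}$$
*In particular, different subtours are disjoint curves. All edges have length $O(\log n)$.*

*Proof.* For consecutive edges (7) is an equality. Otherwise, replacing them with $ab$ and $a'b'$ merges two subtours or reverses a part of one. The result is feasible for the current model, which proves (7).

Suppose that $|aa'|\ge Cr_0^2$ for a large constant $C$. Let $b$ belong to an isolated triple near the midpoint of $aa'$. By (7),
$$|a'b|+|bb'|-|a'b'|\le|ab|+|ba'|-|aa'|=O(1/C).$$
Since $|bb'|\ge0.9$, the direction of $b\to b'$ is within $10^\circ$ of that of $a'\to a$. So at most one of the three edges starting in the triple ends in it. Two others, $b\to b'$ and $c\to c'$, have length at least $10$ and form an angle of at most $20^\circ$. Then
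$$|bc|+|b'c'|\le2|bc|+\max(|bb'|,|cc'|)<|bb'|+|cc'|,$$
contrary to (7). ∎

### 4.2 Nearly optimal 2-matchings

For a 2-matching $F$ let $g(F)\in\mathbb R^{2n}$ be the gradient of its length with respect to the positions of the vertices. Its component at $v$ is
$$g_v(F)=\sum_{uv\in F}\frac{v-u}{|uv|}.$$
The *Gaussian width* of a finite set $Y\subset\mathbb R^{2n}$ is $\mathbb E\max_{y\in Y}\langle y,Z\rangle$, where $Z$ is standard Gaussian. Sudakov's inequality [7, Theorem 3.18] states that the width is at least $cr\sqrt{\log N}$ if $Y$ contains $N$ points at pairwise distance at least $r$. Here $c>0$ is absolute.

**Lemma 15.** *Let $\mathcal F$ be a fixed nonempty family of 2-matchings on the labels $1,\dots,n$. Let $\Phi(V)$ be the least length of its members, and let $\Delta>0$. The Gaussian width $\omega$ of*
$$\{g(F):F\in\mathcal F,\ d(F)\le\Phi(V)+\Delta\}$$
*satisfies $\mathbb E\omega=O(\sqrt{n\Delta})$.*

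*Proof.* We use the inequality
$$|x+y|\le|x|+\frac{\langle x,y\rangle}{|x|}+\frac{|y|^2}{2|x|}.\tag{8}$$
If $\rho(x)$ is the distance from $x$ to any given $n-1$ points, then $\int_Q\rho^{-1}\le(1+2\pi)n$. In particular, the distance $\rho_v$ from $v$ to its nearest neighbour satisfies $\mathbb E\rho_v^{-1}=O(1)$.

Move the vertices by $-\sigma Z$, where $\sigma>0$. By (8), the length of every $F$ increases by at most
$$-\sigma\langle g(F),Z\rangle+2\sigma^2\sum_v|Z_v|^2/\rho_v.$$
Hence
$$\mathbb E\Phi(V-\sigma Z)\le\mathbb E\Phi(V)+\Delta-\sigma\mathbb E\omega+O(\sigma^2n).\tag{9}$$

For a bound in the other direction, fix all vertices but one, anywhere in the plane. Let $\varphi(x)$ be the value of $\Phi$ when the last vertex is at $x$. This function is 2-Lipschitz. For a vector $y$ put
$$\psi(x)=\varphi(x)-\tfrac12\big(\varphi(x+y)+\varphi(x-y)\big).$$
Applying (8) to a minimizer at $x$ gives $\psi(x)\ge-|y|^2/\rho(x)$.

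Moreover, $2\int_Q\psi$ is the difference of the integrals of $\varphi(x)-\varphi(x+y)$ over $Q$ and over $Q-y$. It is therefore $O(|y|^2\sqrt n)$. Together these bounds give $\int_Q\max(\psi,0)=O(|y|^2n)$. The density is at most $\kappa/n$, so $\mathbb E\psi\le O(|y|^2)$.

Moving the vertices one at a time and using the symmetry of $Z$, we obtain
$$\mathbb E\Phi(V-\sigma Z)\ge\mathbb E\Phi(V)-O(\sigma^2n).$$
Combine this with (9) for $\sigma=\sqrt{\Delta/n}$. ∎

### 4.3 Gradients and subtours

An exchange of nearly collinear edges hardly changes the gradient. We show that such an exchange cannot involve different subtours. Fix an iterate $F'$ all of whose subtours have at least $m$ vertices.

In any Cartesian coordinates, write $p\preceq q$ if $|y(q)-y(p)|\le\beta\,(x(q)-x(p))$. For $p\preceq q$ with $p\ne q$, the set $[p,q]=\{z:p\preceq z\preceq q\}$ is a thin *rhombus*. It is *lined* by a subtour $C$ of $F'$ if each of its vertical sections meets an edge of $C$ of absolute slope at most $1/100$. In the next two lemmas, $\beta=O(\alpha)$ and all points lie within distance $O(\log n)$ of each other.

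**Lemma 16.** *A rhombus lined by $C$ meets no other subtour of $F'$.*

*Proof.* Suppose it contains a point $u$ of a subtour $C'\ne C$. Its two ends lie on $C$, so the horizontal distance $t$ from $u$ to the nearer end is positive. Points of the rhombus with abscissa within $t$ of $x(u)$ have ordinate within $3\beta t$ of $y(u)$.

The disc of radius $3\beta t\cdot100^m$ around $u$ has radius at most $t$ and area at most $\sqrt\alpha$. By Lemma 13(b) it contains an annulus $r<|zu|\le100r$ without vertices, where $r\ge3\beta t$. The subtour $C'$ leaves the disc. So one of its edges contains a segment $b_1b_2$ with $|b_1u|=r$ and $|b_1b_2|=90r$. By symmetry assume $x(b_2)\ge x(b_1)$.

Take a lining point $a_1\in C$ with abscissa $x(u)+2r$. Then $|a_1b_1|\le4r$. Its edge cannot end in the annulus, so it continues to the right to a point $a_2$ with $|a_1a_2|=90r$. The two directed segments form an angle of at most $91^\circ$. Hence
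$$|a_1b_1|+|a_2b_2|\le137r<|a_1a_2|+|b_1b_2|.$$
By the triangle inequality, the two edges violate (7). ∎

**Lemma 17.** *Consider a cyclic sequence of at most $2m$ points, with consecutive points distinct. Suppose that each step from a point $p$ to the next point $q$ is of one of two types:*

- *forward: $p\preceq q$;*
- *backward: $q\preceq p$, and $[q,p]$ is lined by some subtour.*

*Then the rhombi of all steps together meet only one subtour of $F'$.*

*Proof.* We use induction on the number of steps. Each reduction multiplies $\beta$ by at most $5$, so $\beta=O(\alpha)$ throughout. For two steps the claim is Lemma 16.

Two consecutive steps of the same type can be merged, since the new rhombus contains both old ones. If both are backward, their lining subtours share a point. They are therefore equal and line the new rhombus.

Otherwise the types alternate. Take a step of least horizontal extent and its two neighbours. Their rhombi can be written $[p,s],[r,s],[r,q]$, where $[r,s]$ belongs to the middle step and
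$$x(p)\le x(r)<x(s)\le x(q).$$
Let $\mu=(x(r)+x(s))/2$, and let a prime denote the use of $5\beta$ in place of $\beta$. Every point $z$ of the three rhombi satisfies
$$x(z)\le\mu\ \Rightarrow\ z\preceq' s,\ z\preceq'q,\qquad\quad x(z)\ge\mu\ \Rightarrow\ p\preceq'z,\ r\preceq'z.\tag{10}$$
For the first implication, use the path $z,s,r,q$ if $z\preceq s$, and the path $z,r,s$ if $z\in[r,q]$. All its slopes are at most $\beta$ in absolute value, and its horizontal length is at most five times its horizontal displacement. The second implication is symmetric.

*The middle step is backward.* Let $C$ line $[r,s]$. By (10), the three rhombi lie in $[p,q]'\cup[r,s]'$. The rhombus $[r,s]'$ meets only $C$ by Lemma 16. The lining point with abscissa $\mu$ lies in $[p,q]'$. So we may replace the three steps with one forward step and apply induction.

*The middle step is forward.* Let $C$ line $[p,s]$ and let $C'$ line $[r,q]$. The lining point of $C$ with abscissa $\mu$ lies in $[r,q]'$, so $C=C'$ by Lemma 16. The three rhombi lie in $[p,s]'\cup[r,q]'$ and hence meet only $C$. By (10), $C$ lines $[p,q]'$. So we may replace the three steps with one backward step and apply induction. ∎

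**Lemma 18.** *Let $F$ be any iterate. The number of edges of $F$ joining different subtours of $F'$ is $O(\alpha^{-6}\|g(F)-g(F')\|^2)$.*

*Proof.* Call $v$ *quiet* if $|g_v(F)-g_v(F')|\le\alpha^3$. At most $\alpha^{-6}\|g(F)-g(F')\|^2$ vertices are not quiet.

Consider the multigraph $F+F'$. At a quiet vertex, let $z_1,z_2$ be the directions of its edges in $F$, and let $z_3,z_4$ be the negatives of the directions of its edges in $F'$. We view them as unit complex numbers. Their sum $s$ has $|s|\le\alpha^3$, and
$$(z_1+z_2)(z_1+z_3)(z_1+z_4)=z_1^2s+z_1z_2z_3z_4\bar s.$$
So the four numbers split into two pairs, each with a sum of modulus at most $2\alpha$.

These pairs decompose $F+F'$ into trails which are either closed or have both ends at vertices that are not quiet. Traverse a trail. Define the *heading* of an edge as its direction if it belongs to $F$, and as the opposite direction if it belongs to $F'$. Consecutive headings differ by at most $2\alpha$.

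Any $2m$ consecutive edges would contain at least $m$ vertices. By Lemma 14 they would lie in a rectangle of area $O(\alpha\log^2n)$, contrary to Lemma 13(b). So every trail has fewer than $2m$ edges. The trails with ends therefore contribute at most the claimed number of edges.

For a closed trail, choose the $x$-axis along one heading. Then its edges in $F$ are forward steps and its edges in $F'$ are backward steps, with $\beta=O(\alpha)$. By Lemma 17 all its vertices lie on one subtour of $F'$, so it contributes nothing. ∎

### 4.4 The upper bound

**Theorem 19.** *Let $\kappa\ge1$, $f\in\mathcal D_\kappa$ and $\varepsilon>0$. For $n$ independent points with density $f$, with probability tending to one, both the number of iterations of Algorithm 1 and $|\mathcal S^*|$ are at most $\exp(n^{1/2+\varepsilon})$.*

*Proof.* No vertex set occurs as a subtour in two iterations. So at most $(n+1)^{\sqrt n}$ iterates have a subtour with at most $\sqrt n$ vertices. The others have fewer than $\sqrt n$ subtours. For a power of two $k\le2\sqrt n$, let $\mathcal I_k$ consist of those with more than $k/2$ and at most $k$ subtours.

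Apply Lemma 15 to the family of all 2-matchings with at most $k$ subtours and to $\Delta=4r_0k$. By Markov's inequality, with probability tending to one, the widths satisfy $\omega^2\le kn^{1+\varepsilon}$ for all these $k$. Assume this and the conclusions of Lemma 13.

The pairs of vertices at distance at most $2r_0$ form a connected graph. So any $k$ subtours can be merged into a tour at an extra cost of at most $\Delta$. No iterate is longer than the optimal tour. Hence every member of $\mathcal I_k$ has length at most $\Phi(V)+\Delta$.

Choose a maximal set $\mathcal N_k\subseteq\mathcal I_k$ whose gradients have pairwise squared distances at least $k\sqrt n$. Sudakov's inequality gives
$$\log|\mathcal N_k|=O(n^{1/2+\varepsilon}).$$

For each $F'\in\mathcal I_k$ there is $F\in\mathcal N_k$ with $\|g(F)-g(F')\|^2<k\sqrt n$. By Lemma 18, only $O(kn^{1/2+6\varepsilon})$ edges of $F$ join different subtours of $F'$. As $F'$ has more than $k/2$ subtours, one of them has a vertex set $S$ which is left by at most $t=O(n^{1/2+6\varepsilon})$ edges of $F$.

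Given $F$, the set $S$ is determined by these edges and by one bit for each subtour of $F$. Distinct iterates give distinct sets $S$, so
$$|\mathcal I_k|\le|\mathcal N_k|\,(n+1)^t\,2^k.$$
Summing over $k$, and multiplying by $n$ for $|\mathcal S^*|$, gives at most $\exp(n^{1/2+7\varepsilon})$ for large $n$. Since $\varepsilon$ was arbitrary, the theorem follows. ∎

## 5 Conclusions

For the two-valued density of Theorem 11, both $|\mathcal S^*|$ and the number of iterations equal $\exp(n^{1/2+o(1)})$ in probability. No density bounded above and below has a larger exponent. The lower bound holds although all 2-matchings have distinct lengths, and no rule for selecting constraints can avoid it.

The construction uses the variation of the density to keep the optimal tour on the rings. We have no substitute for this in the uniform case, so a superpolynomial lower bound there remains open. By Theorem 11, a proof of a polynomial upper bound would have to use a property of the uniform density that is lost when the density changes by a bounded factor.
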